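# Edge Gates Amplify Graph Filters by Powers of the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge gate multiplies each directed link of a graph by a number between 0 and 1. Although it only weakens links, it can strengthen a filter that runs on the graph. We determine by how much. The eigenvalues of gated, normalized, undirected graphs are dense in the convex hull of the points $\pm1$ and the disc of radius $1/2$. This region governs the norm of every gated filter. The largest gain of a unit-height filter of degree $K$ is $(1/2+o(1))\varphi^K$, where $\varphi$ is the golden ratio. We then find the cost of ruling out amplification: a low-pass filter that is a contraction under every gate, with transition width $\gamma$ and stopband level $\xi$, has optimal degree $\Theta(\gamma^{-3/5}\log(1/\xi))$. Such filters are Lipschitz in the gate logits with an absolute constant, and in the graph with a constant of optimal order $K^{5/3}$. These results yield a stability dichotomy for edge-gated graph recurrent neural networks. They also show that the published polynomial stability bound for these networks fails without an additional hypothesis, which we identify.

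## I. Introduction

Graph recurrent neural networks (GRNNs) process sequences of graph signals by updating a hidden state with polynomials in a graph shift operator (GSO) $S$. Ruiz, Gama and Ribeiro [1] equip them with time, node and edge gates. Time and node gates multiply the *output* of a filter $h(S)$ by numbers in $[0,1]$, so they cannot increase its norm. Edge gates act *inside* the filter. They replace $h(S)$ by $h(S\odot Q)$, where $Q$ has entries in $[0,1]$ and $\odot$ is the entrywise product.

The stability analysis in [1] treats all three kinds of gate as operators of norm at most one. However, an edge gate can close a link in one direction and leave it open in the other. The graph frequencies can then leave the real line, where the filter was normalized. This raises two questions. How much can closing edges amplify a filter? And how selective can a filter be if no gate is allowed to amplify it?

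We answer both. In Section III we identify the region of all gated frequencies (Theorem 1) and compute the largest gain, including its leading constant (Theorem 2). The attention gates of [1] have the same worst case as arbitrary gates, and exponential amplification occurs on every regular graph of large degree (Propositions 1 and 2). In Section IV we construct low-pass filters that no gate amplifies and prove that their degree is optimal up to a constant (Theorem 3). In Section V we obtain stability bounds that are independent of the graph size, together with a converse (Theorems 4 and 5).

Related work on filter stability covers relative perturbations [2], random losses of undirected links [3], and bounds in terms of the filter taps [4]. Gao, Prorok and Isufi [5] treat edge varying filters $\sum_k\Phi^{(k)}S^k$, in which the powers are still those of the ungated GSO. The recent bound for gated simplicial networks in [6] concerns gates on states, and takes the Lipschitz constant of one update as a hypothesis. These results do not determine the gain of $h(S\odot Q)$. The sensitivity of Chebyshev polynomials to nonreal eigenvalues is classical [7], and the robustness of polynomial consensus to changing links is studied in [8], [9].

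Several of our tools come from elsewhere. The domination argument in Lemma 1 is familiar for Hermitian matrices of digraphs [10], [11], and sixth roots of unity play a special role in [11] too. The proof of Theorem 2 uses the positive double-layer kernel of [12]–[14], to which we add a localization argument that removes the usual loss of a constant factor. The principle that corner angles set the exponents in polynomial inequalities goes back to Szegő [15]. In Theorem 3, the new points are the angle itself and a construction that is exactly contractive on nonnormal matrices.

Section II fixes the setting, Sections III–V present the results, and Section VI concludes. Proofs are in the appendices.

## II. Graph Filters and Edge Gates

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|X|$ for the entrywise modulus, $\operatorname{Re}X=(X+X^{\mathsf H})/2$, and $\mathrm i=\sqrt{-1}$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change.

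### A. Edge-gated GRNNs

A GSO $S\in\mathbb R^{N\times N}$ is *admissible* if it is symmetric and $\||S|\|\le1$. For an undirected graph with nonnegative weights, examples are the adjacency matrix divided by its largest eigenvalue, the degree-normalized adjacency matrix, and the normalized Laplacian minus the identity.

A *filter* is a real polynomial $h$. For a compact set $X\subset\mathbb C$, let $\|h\|_X=\max_X|h|$. The *height* of $h$ is $\|h\|_{[-1,1]}$. It is the largest value of $\|h(S)\|$ over admissible $S$.

An *edge gate* is any $Q\in[0,1]^{N\times N}$. It is an *attention gate* if
$$Q_{ij}=\operatorname{sigm}(u_i+v_j),\qquad \operatorname{sigm}(\ell)=\frac{e^\ell}{1+e^\ell},$$
for some $u,v\in\mathbb R^N$. The edge-gated GRNN of [1, Sec. V-C], with one state feature, is
$$z_t=\sigma\big(a(S\odot\hat Q_t)\,x_t+b(S\odot\check Q_t)\,z_{t-1}\big).\tag{1}$$
Here $a$ and $b$ are filters and $\sigma$ is pointwise. The input gate $\hat Q_t$ and the forget gate $\check Q_t$ are attention gates. Their vectors $u,v$ are linear combinations of the state features of auxiliary ungated GRNNs driven by the input. If the input has several features, we let $x_t$ be the first, and only the gates read the others.

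**Definition 1 (Gated height).** The gated height of a filter $h$ is
$$\|h\|_{\rm gate}=\sup\|h(S\odot Q)\|,$$
where the supremum is over all $N$, all admissible $S$ and all edge gates $Q$.

The gated height is finite because $\|S\odot Q\|\le\||S|\|\le1$, and it is submultiplicative. If $Q$ is symmetric, then $S\odot Q$ is admissible. Any excess of the gated height over the height is therefore due to asymmetry.

### B. Numerical ranges

The numerical range $W(M)=\{x^{\mathsf H}Mx:\|x\|=1\}$ contains the eigenvalues of $M$. There is an absolute constant $\kappa$ such that
$$\|h(M)\|\le\kappa\|h\|_{W(M)}\tag{2}$$
for every complex square matrix $M$ and every polynomial $h$. Crouzeix and Palencia [14] proved this with $\kappa=1+\sqrt2$, and the recent preprints [16], [17] obtain $\kappa=2$. Everything below holds with either value.

## III. Frequencies and Gain of Edge-Gated Filters

### A. The frequency domain

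Under edge gating, the interval $[-1,1]$ is replaced by
$$\Omega=\operatorname{conv}\Big(\{|z|\le\tfrac12\}\cup\{-1,1\}\Big)=\bigcup_{\lambda\in[-1,1]}\Big\{z:|z-\lambda|\le\tfrac{1-|\lambda|}2\Big\}.\tag{3}$$
This region has corners of angle $\pi/3$ at $\pm1$.

**Theorem 1 (Gated frequencies).** *For every admissible $S$ and edge gate $Q$, we have $W(S\odot Q)\subseteq\Omega$. The eigenvalues of these matrices are dense in $\Omega$, and every filter satisfies*
$$\|h\|_\Omega\le\|h\|_{\rm gate}\le\kappa\|h\|_\Omega.\tag{4}$$

*Proof.* See Appendix A.

Thus a scalar maximization estimates the worst case over all graphs and gates. In particular, dividing $h$ by $\kappa\|h\|_\Omega$ makes it a contraction under every gate.

Attention gates have only $2N$ parameters, and additive scores are known to have limited expressive power on a given graph [18]. This restriction does not improve the worst case.

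**Proposition 1.** *The supremum in Definition 1 is unchanged if $Q$ is restricted to attention gates.*

*Proof.* See Appendix B.

### B. The largest gain

Let $\varphi=(1+\sqrt5)/2$, and let $T_K$ be the Chebyshev polynomial of degree $K$, which has height one.

**Theorem 2 (Golden ratio law).** *Let $\Gamma_K$ be the supremum of $\|h\|_{\rm gate}$ over filters of degree at most $K$ and height at most one. Then*
$$\tfrac12\big(\varphi^K+(-1)^K\varphi^{-K}\big)\le\Gamma_K\le\tfrac\kappa2\big(\varphi^K+\varphi^{-K}\big),\qquad \lim_{K\to\infty}\frac{\Gamma_K}{\varphi^K}=\frac12 .$$
*The lower bound is given by $T_K$ on the 4-cycle with all counterclockwise links closed.*

*Proof.* See Appendix C.

The lower bound is half the $K$th Lucas number. It equals $3.5$ for the five-tap filters used in several experiments of [1], $61.5$ for $K=10$, and $7563.5$ for $K=20$. By the limit, no choice of graph, gate and filter asymptotically improves on the four-node example, even by a constant factor.

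Exponential amplification is not confined to specially constructed graphs.

**Proposition 2.** *Let $0<\beta<1/\pi$. For all sufficiently large $d$, every simple $d$-regular graph with adjacency matrix $A$ has an edge gate $Q$ such that $\mathrm i\beta$ is an eigenvalue of $(A/d)\odot Q$. This is false for every $\beta>1/\pi$.*

*Proof.* See Appendix D.

We have $|T_K(\mathrm i\beta)|\ge(\rho^K-1)/2$ with $\rho=\beta+\sqrt{1+\beta^2}$. Hence every regular graph of large degree has a single gate, not necessarily of attention form, that gives $T_K$ a gain of at least $(1.36^K-1)/2$ for all $K$.

## IV. Filters That No Gate Can Amplify

A filter with $\|h\|_{\rm gate}\le1$ cannot have a sharp transition in the middle of the spectrum, whatever its degree. Indeed, (3), (4) and Cauchy's estimate give
$$|h'(\lambda)|\le\frac2{1-|\lambda|},\qquad-1<\lambda<1 .$$
Sharp transitions are possible only near $\pm1$. We therefore consider low-pass filters, which preserve the frequency $1$ and attenuate the frequencies away from it.

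**Theorem 3 (Optimal selectivity).** *For $0<\gamma\le1$ and $0<\xi\le1/2$, let $K(\gamma,\xi)$ be the least degree of a filter satisfying*
$$h(1)=1,\qquad\|h\|_{[-1,1-\gamma]}\le\xi,\qquad\|h\|_{\rm gate}\le1.\tag{5}$$
*Then*
$$c\,\gamma^{-3/5}\log(1/\xi)\le K(\gamma,\xi)\le C\,\gamma^{-3/5}\log(1/\xi).$$

*Proof.* See Appendix E.

The degree counts rounds of communication between neighbors. Without gates, Chebyshev acceleration needs order $\gamma^{-1/2}\log(1/\xi)$ rounds. The elementary way to be safe under gating is to use $((1+z)/2)^K$, which needs order $\gamma^{-1}\log(1/\xi)$ rounds. Theorem 3 shows that most of the acceleration can be kept, but not all of it.

The bound $\|h\|_{\rm gate}\le1$ in (5) does not follow from scalar approximation and (2), which would lose the factor $\kappa$. The difference matters in a recurrent network, where that factor would be compounded at every step.

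## V. Stability of Edge-Gated GRNNs

### A. Filters

We measure a graph perturbation by $\||S-\tilde S|\|$. This is at most $\varepsilon$ if each weight changes by at most a fraction $\varepsilon$ of its value, and it is always at most $\sqrt N\|S-\tilde S\|$.

**Theorem 4 (Stability of edge-gated filters).** *Let $h$ have degree at most $K$, where $K\ge1$, and let $\|h\|_\Omega\le1$. Let $S,\tilde S$ be admissible with $\||S-\tilde S|\|\le\varepsilon$. Let $Q=\operatorname{sigm}(L)$ and $\tilde Q=\operatorname{sigm}(\tilde L)$ entrywise, where $L,\tilde L$ are real and $\max_{ij}|L_{ij}-\tilde L_{ij}|\le\eta$. Then*
$$\|h(S\odot Q)-h(\tilde S\odot\tilde Q)\|\le CK^{5/3}\varepsilon+\tfrac32\kappa\,\eta.\tag{6}$$
*The exponent $5/3$ cannot be lowered, even for filters of gated height one.*

*Proof.* See Appendix F.

The usual telescoping argument [4] gives the constant $\sum_kk|h_k|$, where $h_k$ are the taps. That constant can be exponential in $K$ when $\|h\|_\Omega\le1$, since $\Omega$ omits part of the unit disc. In (6), the sensitivity to the logits depends on neither $K$ nor $N$. The reason is that the logits can move a distance $\pi/6$ into the complex plane without the numerical range leaving $\Omega$.

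### B. Recurrent networks

We use two assumptions that are also made in [1].

**AS1.** The nonlinearity $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

**AS2.** We have $z_0=0$ and $\|x_t\|\le1$ for all $t$.

Let $z_t$ and $\tilde z_t$ be the states of (1) on $S$ and $\tilde S$, with the same parameters and input.

**Theorem 5 (Stability dichotomy).**

*(i) Assume AS1 and AS2. Let $a,b$ have degree at most $K$ and gated height at most one. Let $S,\tilde S$ be admissible with $\||S-\tilde S|\|\le\varepsilon$, and suppose the gate logits of the two runs differ by at most $\eta$ up to time $t$. Then*
$$\|z_t-\tilde z_t\|\le\frac{t(t+1)}2\Big(CK^{5/3}\varepsilon+\tfrac32\kappa\,\eta\Big).$$

*(ii) Let $b$ be any filter with $\|b\|_{\rm gate}>\rho>1$, and let $\sigma=\tanh$. There are an admissible $S$, a filter $a$ with $\|a\|_{\rm gate}\le1$, gate networks, a three-feature input of norm at most one, and a number $c_0>0$ such that, for $\tilde S=(1-\varepsilon)S$, the two runs from $z_0=0$ have identical gates and*
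$$\lim_{\varepsilon\downarrow0}\frac{\|z_t-\tilde z_t\|}{\varepsilon}\ge c_0\rho^t\qquad\text{for all }t\ge1 .$$

*Proof.* See Appendix G.

Suppose the auxiliary GRNNs have one feature, satisfy AS1 and AS2, and use filters of height at most one. The recursion that proves (i) then gives $\eta=O(t^2\varepsilon)$, with a constant depending only on the network parameters. Part (i) recovers the order $t^4\varepsilon$ stated in [1, Theorem 2], provided that *gated* heights are normalized. By (ii), no weaker condition on $b$ guarantees polynomial stability on all graphs.

### C. A two-node example

Normalizing ordinary heights is insufficient even with one feature throughout. Take $\sigma=\tanh$ and
$$S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad a(z)=\frac{1+2z}3,\qquad b(z)=4z^3-3z,\qquad x_t=\frac{(-1)^t}{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix}.$$
Give the input gate zero weights, so that all its entries are $1/2$. For the forget gate take $u=-v=\beta\tanh(x_t)$, where $2\beta\tanh(1/\sqrt2)=\log9$. The off-diagonal entries of $M_t=S\odot\check Q_t$ are then $0.9$ and $0.1$, and they swap at every step. Since $M_t^2=0.09I$, we have $b(M_t)=-2.64M_t$.

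On $S$ the state stays at zero, because $a(S/2)x_t=0$. On $\tilde S=(1-\varepsilon)S$, the derivative $d_t=\partial_\varepsilon\tilde z_t|_{\varepsilon=0}$ satisfies $d_t=x_t/3-2.64M_td_{t-1}$. Let $p_t$ be its entry at the node where $x_t$ is positive. Then
$$p_t=\frac1{3\sqrt2}-2.376\,p_{t-1},\qquad\text{so}\qquad p_t=\frac{1-(-2.376)^t}{3.376\cdot3\sqrt2}.$$

**Remark 1.** In this example both filters have height one and $\|a(S)\|=\|b(S)\|=1$. They are integral Lipschitz on $[-1,1]$; no nonconstant polynomial is so on all of $\mathbb R$. The gated filters are Lipschitz in the gates, and the gates are Lipschitz in their states and independent of the edge weights. The perturbation is relative in the sense of [1], with error matrix $-\varepsilon I/2$. Yet the sensitivity is exponential in $t$, so [1, Theorem 2] does not hold for edge gates. Its proof uses that the gate operator has norm at most one, which is true for time and node gates but false here.

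## VI. Conclusions

Edge gating enlarges the frequency domain of undirected graphs from $[-1,1]$ to $\Omega$. The points $\pm\mathrm i/2$ of this region determine the largest gain, which is asymptotic to $\varphi^K/2$. Its corners determine the selectivity exponent $3/5$ and the stability exponent $5/3$. The gated height of the state filter separates polynomial from exponential sensitivity in edge-gated GRNNs.

These are worst-case statements, and they do not say which gates training selects. They also require signed GSOs to be normalized by $\||S|\|$ rather than by $\|S\|$.

## Appendix A: Proof of Theorem 1

We prove the inclusion for certain complex gates, which are needed in Appendix F. Define the lens
$$\Lambda=\{p\in\mathbb C:|p-e^{\mathrm i\pi/3}|\le1,\ |p-e^{-\mathrm i\pi/3}|\le1\}.$$
It contains $[0,1]$, and its boundary arcs meet this segment at $0$ and $1$ at angles $\pm\pi/6$.

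**Lemma 1.** *If $S$ is admissible and all entries of $Q$ lie in $\Lambda$, then $W(S\odot Q)\subseteq\Omega$.*

*Proof.* We first show that
$$|e^{-\mathrm i\theta}p+e^{\mathrm i\theta}\bar q|\le\max\{1,2|\cos\theta|\}\qquad(p,q\in\Lambda,\ \theta\in\mathbb R).\tag{7}$$
The support function $s(\phi)=\max_{p\in\Lambda}\operatorname{Re}(e^{-\mathrm i\phi}p)$ is even, and
$$s(\phi)=\begin{cases}\cos\phi,&0\le\phi\le\pi/3,\\1-\cos(2\pi/3-\phi),&\pi/3\le\phi\le2\pi/3,\\0,&2\pi/3\le\phi\le\pi.\end{cases}$$
For a suitable $\tau$, the left side of (7) equals $\operatorname{Re}(e^{-\mathrm i(\theta+\tau)}p)+\operatorname{Re}(e^{-\mathrm i(\theta-\tau)}q)$. Reduce $\theta\pm\tau$ modulo $2\pi$ to $\phi_1,\phi_2\in[-\pi,\pi]$, and let $\alpha\le\beta$ be their absolute values. It suffices to bound $s(\alpha)+s(\beta)$.

If $\alpha+\beta\ge2\pi/3$, the sum is at most $1$. This is because $s$ is nonincreasing on $[0,\pi]$ and $s(\phi)+s(2\pi/3-\phi)=1$ on $[0,2\pi/3]$.

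If $\alpha+\beta<2\pi/3$, then
$$-s'(\beta)=\sin\min\{\beta,2\pi/3-\beta\}\ge\sin\alpha=-s'(\alpha).$$
Moving $\alpha$ and $\beta$ toward their mean therefore does not decrease the sum. Hence
$$s(\alpha)+s(\beta)\le2\cos\frac{\alpha+\beta}2\le2\cos\frac{\phi_1+\phi_2}2=2|\cos\theta|,$$
which proves (7).

The $(i,j)$ entry of $\operatorname{Re}(e^{-\mathrm i\theta}S\odot Q)$ is $S_{ij}(e^{-\mathrm i\theta}Q_{ij}+e^{\mathrm i\theta}\bar Q_{ji})/2$. By (7), this matrix is dominated entrywise by $\max\{1/2,|\cos\theta|\}\,|S|$. Its norm is thus at most $\max\{1/2,|\cos\theta|\}$, which is the support function of $\Omega$. ∎

*Proof of Theorem 1.* Lemma 1 and (2) give the inclusion and the upper bound in (4).

For density, let $P$ be the cyclic shift of order $n\ge3$, let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $0\le\lambda\le1$. The matrix
$$S=\lambda\,J\otimes I+(1-\lambda)\,I\otimes\frac{P+P^{\mathsf T}}2$$
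is symmetric and stochastic, hence admissible. Closing the links of $I\otimes P^{\mathsf T}$ leaves a matrix with eigenvalues $\pm\lambda+\frac{1-\lambda}2e^{2\pi\mathrm ik/n}$. As $n$ varies, these are dense in the circles that bound the discs in (3).

Every $z\in\Omega$ lies on one of these circles. Indeed, $|z-\lambda|-(1-|\lambda|)/2$ is nonpositive for some $\lambda\in[-1,1]$ and nonnegative at $\lambda=1$. This proves density. The lower bound in (4) follows because $\|h(M)\|\ge|h(z)|$ for each eigenvalue $z$ of $M$. ∎

## Appendix B: Proof of Proposition 1

Fix a filter $h$ of degree $K$, an admissible $S$ and a gate $Q$, and put $M=S\odot Q$. By continuity, we may assume that $Q_{ij}=\operatorname{sigm}(\ell_{ij}/m)$ with integers $\ell_{ij}$ and $m\ge1$. Let $\ell=\max|\ell_{ij}|$.

We use a large finite piece of a covering graph. Its nodes are the triples $(i,p,q)$ with $i\le N$ and integers $|p|,|q|\le n$. Join $(i,p,q)$ to $(j,p',q')$ with weight $S_{ij}$ exactly when
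$$p+q'=\ell_{ij}\qquad\text{and}\qquad p'+q=\ell_{ji}.$$
This relation is symmetric. The $(i,j)$ block of the resulting GSO $S'$ is $S_{ij}$ times a partial permutation matrix. For a vector $y$ with blocks $y_i$, it follows that
$$\big|y^{\mathsf T}|S'|y\big|\le\sum_{i,j}|S_{ij}|\|y_i\|\|y_j\|\le\|y\|^2,$$
so $S'$ is admissible.

Let $Q'$ be the attention gate with $u_{(i,p,q)}=p/m$ and $v_{(i,p,q)}=q/m$. On each link of block $(i,j)$ it equals $Q_{ij}$.

Lift a unit vector $x$ to $x'_{(i,p,q)}=x_i$. One hop changes $\max\{|p|,|q|\}$ by at most $\ell$. Whenever $\max\{|p|,|q|\}\le n-K\ell$, every walk of length at most $K$ from $i$ therefore has a unique lift from $(i,p,q)$, and
$$[h(S'\odot Q')x']_{(i,p,q)}=[h(M)x]_i.$$
Consequently,
$$\|h(S'\odot Q')\|\ge\frac{2(n-K\ell)+1}{2n+1}\,\|h(M)x\|.$$
Let $n\to\infty$ and maximize over $x$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal E=\{x+\mathrm iy:x^2+4y^2\le1\}$. This ellipse contains $\Omega$. Its boundary is parametrized by $\zeta(w)=(3w+w^{-1})/4$ with $|w|=1$. Integrals below are with respect to normalized arc length on the unit circle, and $\|f\|_1=\int|f(\zeta(w))|$.

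The following lemma is an explicit form, for this ellipse, of the representation used in [12]–[14].

**Lemma 2.** *Let $W(M)$ lie in the interior of $\mathcal E$. There is a positive linear map $\mathcal T$ from continuous functions on $\partial\mathcal E$ to matrices such that $\|\mathcal T(f)\|\le\|\mathcal T(|f|)\|$, and such that*
$$\|\mathcal T(f)-f(M)\|\le2\|f\|_1$$
*for every $f$ analytic near $\mathcal E$.*

*Proof.* The number $\nu=w\zeta'(w)$ is an outward normal at $\zeta=\zeta(w)$. Put
$$\mu(w)=2\operatorname{Re}\big[\nu(\zeta I-M)^{-1}\big],\qquad\mathcal T(f)=\int f(\zeta(w))\,\mu(w).$$
The matrix $\mu(w)$ is congruent to $2\operatorname{Re}[\bar\nu(\zeta I-M)]\succeq0$. Hence $\mathcal T$ is positive, and the Cauchy–Schwarz inequality gives $\|\mathcal T(f)\|\le\|\mathcal T(|f|)\|$.

For $k\ge1$, define polynomials $F_k$ by $F_k(\zeta(v))=v^k+(3v)^{-k}$. Logarithmic differentiation of
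$$\zeta(w)-\zeta(v)=\tfrac34w\,(1-v/w)\big(1-1/(3vw)\big)$$
gives $\nu/(\zeta(w)-z)=1+\sum_{k\ge1}F_k(z)w^{-k}$. The series converges uniformly for $|w|=1$ and $z$ in compact subsets of the interior of $\mathcal E$. Thus
$$\int\mu=2I,\qquad\int w^k\mu=F_k(M),\qquad\int w^{-k}\mu=F_k(M)^{\mathsf H}.$$
In particular, $\|F_k(M)\|\le2$.

If $f$ is analytic near $\mathcal E$, then $f\circ\zeta$ is analytic near the annulus $1/3\le|w|\le1$ and invariant under $w\mapsto1/(3w)$. Its Laurent series gives $f=c_0+\sum_{k\ge1}c_kF_k$, with $|c_k|\le\|f\|_1$. Therefore
$$\mathcal T(f)-f(M)=c_0I+\sum_{k\ge1}c_k3^{-k}F_k(M)^{\mathsf H},$$
and the right side has norm at most $2\|f\|_1$. ∎

*Proof of Theorem 2.* **Lower bound.** The gated 4-cycle $P/2$ has eigenvalue $\mathrm i/2=(w+w^{-1})/2$, where $w=\mathrm i\varphi$. Hence
$$\Gamma_K\ge|T_K(\mathrm i/2)|=\tfrac12|w^K+w^{-K}|=\tfrac12\big(\varphi^K+(-1)^K\varphi^{-K}\big).$$

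**Upper bound for each $K$.** We use an inequality of Duffin and Schaeffer [19, Sec. 6.2]. It states that a real trigonometric polynomial of degree at most $K$, bounded by one on $\mathbb R$, has modulus at most $\cosh(Ky)$ at $x+\mathrm iy$.

For $z=\cos(x+\mathrm iy)$, write $R(z)=e^{|y|}$. If $h$ has degree at most $K$ and height at most one, the inequality applied to $h\circ\cos$ gives
$$|h(z)|\le\tfrac12\big(R(z)^K+R(z)^{-K}\big).\tag{8}$$
The set $\{R\le\varphi\}$ is the ellipse with semiaxes $\sqrt5/2$ and $1/2$. So $R\le\varphi$ on $\mathcal E$, with equality only at $\pm\mathrm i/2$. The upper bound now follows from (4).

**The limit.** Put $f=2\varphi^{-K}h$. By (8), on $\mathcal E$ we have
$$|f|\le e_K:=(R/\varphi)^K+\varphi^{-K}.$$
Let $M=S\odot Q$. Replacing $M$ by $sM$ and letting $s\uparrow1$ at the end, we may assume that Lemma 2 applies. Fix $\delta>0$ and define
$$\psi_\pm(z)=\frac\delta{\delta+\frac12\pm\mathrm iz},\qquad\psi=\psi_++\psi_-.$$

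The matrices $X_\pm=\frac12I\pm\mathrm iM$ satisfy $\operatorname{Re}X_\pm\succeq0$. Their Cayley transforms $I-2\psi_\pm(M)=(X_\pm-\delta I)(X_\pm+\delta I)^{-1}$ are therefore contractions. Direct calculation gives
$$(1-2\psi_+)(1-2\psi_-)=1-\frac{2\psi}{1+2\delta},$$
and hence $\|\psi(M)\|\le1+2\delta$.

On $\mathcal E$, the function $\operatorname{Re}\psi$ is positive, and it exceeds one at $\pm\mathrm i/2$. Meanwhile $e_K\le1+\varphi^{-K}$, and $e_K\to0$ uniformly outside any neighborhood of $\pm\mathrm i/2$. Thus $e_K\le\operatorname{Re}\psi$ on $\partial\mathcal E$ for all $K\ge K_0(\delta)$. For such $K$, two applications of Lemma 2 give
$$\|f(M)\|\le\|\mathcal T(\operatorname{Re}\psi)\|+2\|e_K\|_1\le\|\mathcal T(\psi)\|+2\|e_K\|_1\le1+2\delta+2\|\psi\|_1+2\|e_K\|_1 .$$

The right side does not depend on $h$, $M$ or $N$. By dominated convergence, $\|e_K\|_1\to0$ as $K\to\infty$. Likewise $\|\psi\|_1\to0$ as $\delta\to0$, since $|\psi|\le2$ on $\mathcal E$. Taking these limits in that order gives $\limsup2\varphi^{-K}\Gamma_K\le1$. ∎

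## Appendix D: Proof of Proposition 2

Choose an even $n$ and $\eta\in(0,1)$ with $(1-\eta)\cot(\pi/n)/n=\beta$. Give the nodes independent uniform colors $c_i\in\mathbb Z_n$. Call a node *bad* if it has fewer than $(1-\eta)d/n$ neighbors of some color.

By the Chernoff bound, a node is bad with probability at most $p=ne^{-\eta^2d/(2n)}$. This event is mutually independent of those at nodes that share no neighbor with it, which excludes fewer than $d^2$ other nodes. For large $d$ we have $epd^2\le1$. The Lovász local lemma [20] then gives a coloring with no bad node.

For each node $i$ and each $1\le k<n/2$, choose gate values $Q_{ij}\in[0,1]$ on the neighbors $j$ of color $c_i+k$ so that they sum to $(1-\eta)d/n$. Close all other links. The vector $x_i=e^{2\pi\mathrm ic_i/n}$ is an eigenvector of $(A/d)\odot Q$, with eigenvalue
$$\frac{1-\eta}n\sum_{k=1}^{n/2-1}e^{2\pi\mathrm ik/n}=\frac{1-\eta}n\,\mathrm i\cot\frac\pi n=\mathrm i\beta .$$

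For the converse, Pick's inequality [21] states that each eigenvalue $\lambda$ of a real $N\times N$ matrix $M$ satisfies
$$|\operatorname{Im}\lambda|\le\tfrac12\max_{ij}|M_{ij}-M_{ji}|\,\cot\frac\pi{2N}.$$
For a gated complete graph, the right side is at most $\frac1{2d}\cot\frac\pi{2(d+1)}$, which tends to $1/\pi$. ∎

## Appendix E: Proof of Theorem 3

Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Let $g=\log|\Phi|$ be the Green function, extended by zero on $\Omega$. By symmetry, $\Phi=e^g$ on $(1,\infty)$.

**Lemma 3.** *There is $\beta>0$ such that, as $\delta\downarrow0$,*
$$g(1+\delta)\sim\beta\delta^{3/5},\qquad\delta\,g'(1+\delta)\sim\tfrac35\beta\delta^{3/5},\tag{9}$$
*where $g'$ is the derivative along the real axis. Moreover, every polynomial $h$ of degree at most $K$ satisfies*
$$|h(z)|\le\|h\|_\Omega\exp\big(CK\operatorname{dist}(z,\Omega)^{3/5}\big).\tag{10}$$

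*Proof.* Near $1$, the complement of $\Omega$ is the sector $|\arg(z-1)|<5\pi/6$. The function $w\mapsto g(1+w^{5/3})$ is thus positive and harmonic on a small right half-disc, and vanishes on its diameter. It extends harmonically to the full disc by reflection. By Hopf's lemma, its derivative $\beta$ at $0$ in the positive real direction is positive. This gives (9).

Now let $\zeta\in\partial\Omega$, so that $1/2\le|\zeta|\le1$. Consider a ray from $\zeta$ at an angle $|\alpha|\le\pi/6$ to the direction of the origin. After length $|\zeta|\cos\alpha>1/4$, it reaches a point of modulus $|\zeta||\sin\alpha|\le1/2$. By convexity, $\Omega$ therefore contains a circular sector $\Sigma$ with vertex $\zeta$, angle $\pi/3$ and radius $1/4$.

The Green function of $\Sigma$ satisfies $g_\Sigma(z)\le C|z-\zeta|^{3/5}$. Near $\zeta$ this follows from the same reflection argument, and elsewhere from continuity and logarithmic growth. The constant is absolute because all these sectors are congruent. Since $g\le g_\Sigma$, choosing $\zeta$ nearest to $z\notin\Omega$ gives $g(z)\le C\operatorname{dist}(z,\Omega)^{3/5}$. The maximum principle for $h/\Phi^K$ gives $|h|\le\|h\|_\Omega e^{Kg}$, and (10) follows. ∎

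*Proof of the lower bound.* Let $h$ have degree $K$ and satisfy (5). By (4) and (10), $\log|h|\le CK\gamma^{3/5}$ on the disc $|z-1|\le2\gamma$. On the slit $[1-2\gamma,1-\gamma]$ we have $\log|h|\le\log\xi$.

Let $\omega>0$ be the harmonic measure of the slit in the slit disc, seen from $1$. By scale invariance, $\omega$ is an absolute constant. Since $\log|h|$ is subharmonic,
$$0=\log|h(1)|\le\omega\log\xi+CK\gamma^{3/5}.$$
This is the required bound. ∎

*Proof of the upper bound.* The plan is to cancel the pole of a squared resolvent by a correction that preserves contractivity.

**Step 1: a polynomial that is small on $\Omega$.** By (9), there are absolute constants $\delta_0\in(0,1]$ and $A>0$ with the following property. For $\delta=\min\{\gamma,\delta_0\}$, $z_0=1+\delta$ and $m=\lceil A\delta^{-3/5}\rceil$,
$$Y:=\Phi(z_0)^m\ge59,\qquad m\delta g'(z_0)\ge2 .$$

Let $P_m$ be the Faber polynomial of $\Omega$, that is, the polynomial part of $\Phi^m$ at infinity. It is real and has degree $m$. Faber polynomials of a convex set are bounded by $2$ on that set [22], [13]. The maximum principle therefore gives $|P_m-\Phi^m|\le3$ outside $\Omega$.

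Together with Cauchy's estimate on $|z-z_0|<\delta$, this yields
$$56\le P_m(z_0)\le Y+3\le2Y-3\le\delta P_m'(z_0).$$
Thus $p=P_m/P_m(z_0)$ satisfies $p(z_0)=1$, $\|p\|_\Omega\le1/28$ and $d:=\delta p'(z_0)\ge1$. Put
$$q=(1+2/d)\,p^2-(2+2/d)\,p .$$
Then
$$q(z_0)=-1,\qquad q'(z_0)=2/\delta,\qquad\|q\|_\Omega\le1/4.\tag{11}$$

**Step 2: the filter.** Let $r(z)=\delta/(z_0-z)$ and
$$h_0=r^2+(1-r)^2q=\frac{\delta^2+(1-z)^2q(z)}{(z_0-z)^2}.$$
By (11), the numerator and its derivative vanish at $z_0$. So $h_0$ is a real polynomial of degree at most $2m$. Clearly $h_0(1)=1$. On $[-1,1-\gamma]$ we have $0<r\le1/2$, and hence $|h_0|\le1/2$.

**Step 3: contractivity.** Let $M=S\odot Q$ and $R=r(M)$. Since $I-R=\delta^{-1}(I-M)R$ and $\|M\|\le1$, we have $\operatorname{Re}\langle Rx,(I-R)x\rangle\ge0$. Consequently,
$$\|Rx\|^2+\|(I-R)x\|^2\le\|x\|^2 .$$
The same holds for $R^{\mathsf T}=r(M^{\mathsf T})$. Also $\|q(M)\|\le\kappa/4\le1$ by (4) and (11).

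Write $h_0(M)=R^2+(I-R)\,q(M)\,(I-R)$. The Cauchy–Schwarz inequality gives
$$|\langle y,h_0(M)x\rangle|\le\|R^{\mathsf T}y\|\,\|Rx\|+\|(I-R^{\mathsf T})y\|\,\|(I-R)x\|\le\|y\|\,\|x\|.$$
Thus $\|h_0\|_{\rm gate}\le1$.

Finally, $h=h_0^n$ with $n=\lceil\log_2(1/\xi)\rceil$ satisfies (5). Its degree is at most $2mn\le C\gamma^{-3/5}\log(1/\xi)$. ∎

## Appendix F: Proof of Theorem 4

We change the gate first and the graph second. A step is omitted if $\eta=0$ or $\varepsilon=0$, respectively.

**The gate.** The exponential maps the strip $|\operatorname{Im}\ell|\le\pi/6$ into the sector $|\arg w|\le\pi/6$. The Möbius map $w\mapsto w/(1+w)$ takes this sector into $\Lambda$. By Lemma 1 and (2), the analytic matrix function
$$H(s)=h\big(S\odot\operatorname{sigm}(L+s(\tilde L-L))\big)$$
has norm at most $\kappa$ on the strip $|\operatorname{Im}s|<\pi/(6\eta)$.

For real $s_0$, the function $s\mapsto\tanh(3\eta(s-s_0)/2)$ maps this strip conformally onto the unit disc. Cauchy's estimate in the disc gives $\|H'(s_0)\|\le3\kappa\eta/2$. Hence $\|H(1)-H(0)\|\le3\kappa\eta/2$.

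**The graph.** Put $M_s=(S+s(\tilde S-S))\odot\tilde Q$. For $s\in[0,1]$ the underlying GSO is admissible, so $W(M_s)\subseteq\Omega$. Also $\|(\tilde S-S)\odot\tilde Q\|\le\varepsilon$.

For complex $s$ within distance $K^{-5/3}/\varepsilon$ of $[0,1]$, the set $W(M_s)$ therefore lies within distance $K^{-5/3}$ of $\Omega$. By (2) and (10), $\|h(M_s)\|\le\kappa e^C$ for these $s$. Cauchy's estimate and integration over $[0,1]$ give
$$\|h(M_1)-h(M_0)\|\le\kappa e^CK^{5/3}\varepsilon .$$
Adding the two bounds proves (6).

**Sharpness.** Take the filter of Theorem 3 with $\xi=1/2$. Its degree $K$ is of order $\gamma^{-3/5}$. Let $N=1$, $S=1$ and $\tilde S=1-\gamma$, so that $\varepsilon=\gamma$, and let $L=\tilde L\to\infty$. The left side of (6) tends to
$$|h(1)-h(1-\gamma)|\ge\tfrac12\ge cK^{5/3}\varepsilon .$$
Since $K\to\infty$ as $\gamma\to0$, no smaller exponent is possible. ∎

## Appendix G: Proof of Theorem 5

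*(i)* Let $\Delta$ be the right side of (6). Theorem 4 applies to $a$ and $b$ by (4). All the gated filters are contractions, so AS1 and AS2 give $\|z_s\|\le s$. For $s\le t$,
$$\|z_s-\tilde z_s\|\le\|z_{s-1}-\tilde z_{s-1}\|+\Delta\big(\|x_s\|+\|z_{s-1}\|\big)\le\|z_{s-1}-\tilde z_{s-1}\|+s\Delta .$$
Summing over $s$ proves the bound.

*(ii)* By Proposition 1, there are an admissible $S$ and an attention gate $Q$, with vectors $u,v$, such that $B=b(S\odot Q)$ has $\|B\|>\rho$. Replacing $S$ by $(1-s)S+sI$ for a suitable small $s>0$, we may assume that $S$ is invertible.

Let $w$ be a leading unit right singular vector of $B$. Choose a unit eigenvector $x$ of $S$ with $\langle w,x\rangle\ne0$, and let $\lambda\ne0$ be its eigenvalue. Put $a(z)=(z-\lambda/2)/2$, which has gated height at most $3/4$. Give the input gate zero weights, so that its entries are $1/2$.

Let the first input feature be $x_1=x$ and $x_t=0$ for $t\ge2$. Let the other two features be zero at $t=1$, equal to $(\operatorname{artanh}(u/D),\operatorname{artanh}(v/D))$ at even times, and swapped at odd times $t\ge3$. For large $D$, the input has norm at most one.

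Let the forget gate state be the $\tanh$ of these two features, and read its two columns out with weight $D$. Then $\check Q_t=Q$ at even times and $\check Q_t=Q^{\mathsf T}$ at odd times $t\ge3$, on both graphs. Note that $b(S\odot Q^{\mathsf T})=B^{\mathsf T}$.

Since $a(S/2)x=0$, we have $z_t=0$ for all $t$. On the perturbed graph, $a(\tilde S/2)x=-\varepsilon\lambda x/4$. As $\tanh'(0)=1$, for each fixed $t$ we obtain
$$\tilde z_t=-\frac{\varepsilon\lambda}4\,\underbrace{\cdots B\,B^{\mathsf T}B}_{t-1\text{ factors}}\,x+O(\varepsilon^2).$$
The alternating product applied to $x$ has squared norm
$$x^{\mathsf T}(B^{\mathsf T}B)^{t-1}x\ge\|B\|^{2(t-1)}\langle w,x\rangle^2.$$
The claim follows with $c_0=|\lambda\langle w,x\rangle|/(4\rho)$. ∎
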